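# The solution selected by primal–dual regularization is hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** The interior-point method of Friedlander and Orban regularizes the primal and the dual of a convex quadratic program simultaneously. We ask which solution it returns when there are many. The least-norm solution predicts the limit to within a radius $R$, equal to its own norm plus a term determined by the starting point. We prove that, unless P = NP, no polynomial-time algorithm guarantees an error of $(1-\epsilon)R$ for any fixed $\epsilon>0$. This holds for all fixed positive regularization parameters, in exact arithmetic with the stopping test disabled, and already for linear programs with data in $\{0,\pm1,\pm2\}$. It also holds for the proximal method of multipliers. In contrast, if the subproblems are solved exactly and only one of the two problems is regularized, the limit of the regularized variable admits a fully polynomial approximation scheme.

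**Mathematics Subject Classification** 90C05 · 90C20 · 90C51 · 90C60 · 68Q17

## 1 Introduction

Our setting is the convex quadratic program (QP) and its dual,

$$\underset{x}{\text{minimize}}\quad c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{P}$$

$$\underset{x,y,z}{\text{maximize}}\quad b^Ty-\tfrac12x^TQx\quad\text{subject to}\quad -Qx+A^Ty+z=c,\quad z\ge0,\tag{D}$$

with rational data, $A\in\mathbb R^{m\times n}$, and $Q$ symmetric positive semidefinite. We assume that the pair has a solution. The case $Q=0$ is that of a linear program (LP).

Friedlander and Orban [11] compute interior-point search directions from

$$\begin{bmatrix}-(Q+X^{-1}Z+\rho I)&A^T\\A&\delta I\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta y\end{bmatrix}=\begin{bmatrix}c+Qx-A^Ty-\sigma\mu X^{-1}e\\b-Ax\end{bmatrix},\tag{1.1}$$

where $\rho$ and $\delta$ are positive and may be held fixed. They call this regularization *exact* because the target remains a solution of (P)–(D). The term refers to a theorem of Mangasarian and Meyer [16], which also says *which* solution is obtained: adding a small multiple of $\|x\|^2$ to the objective of an LP selects the solution of least norm. The classical central path has its own selection rule, the analytic center of the optimal face.

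It is natural to ask for the rule behind (1.1), or at least for an approximate one. We show that no efficiently computable rule has a better worst-case guarantee than the obvious one, and that the difficulty comes from regularizing both problems at once. Our findings are that

1. the iterates stay within an explicit radius $R$ of the least-norm solution;
2. unless P = NP, no polynomial-time algorithm predicts their limit to within $(1-\epsilon)R$, even for LPs with $c=0$, entries in $\{0,\pm1,\pm2\}$, and the starting point $x=z=e$, $y=0$;
3. the same threshold holds when the regularized subproblems are solved exactly, with constant or polynomially decreasing parameters;
4. with exact subproblem solutions and only one constant regularization, every relative accuracy $\epsilon$ is attainable in time polynomial in the input size and $1/\epsilon$.

The first item is elementary, and serves to show that the next two are sharp. All statements concern limits in exact arithmetic. The hard instances are very ill conditioned, and we make no claim about runs stopped at a positive tolerance.

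The mechanism is as follows. Under simultaneous regularization, a variable and a multiplier can rotate about a solution for a long time with almost no damping. A bank of $N$ such oscillators with widely separated frequencies visits all $2^N$ sign patterns. We build constraints that are touched only if a given formula is satisfiable. In that case nearly all the energy of the oscillation is converted into motion along the solution set.

### Notation

We write $e$ for the vector of ones, $e_i$ for a coordinate vector, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $\mu=x^Tz/n$. The norm $\|\cdot\|$ is Euclidean. For $w=(x,y)$ we set $\|w\|_{\rho,\delta}^2=\rho\|x\|^2+\delta\|y\|^2$. A power of two may have a negative exponent.

## 2 Primal–dual regularization and its limit

Define the residual

$$g(w,z)=(c+Qx-A^Ty-z,\ Ax-b).$$

We call $w$ a *solution* if $g(w,z)=0$, $(x,z)\ge0$ and $x^Tz=0$ for some $z$. Let $w^\circ=(x^\circ,y^\circ)$ be the solution of least norm, which is computable in polynomial time [15]. We study two methods.

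**The interior method (I)** is Algorithm 5.1 of [11] with zero stopping tolerance. It has constants $0<\sigma_{\min}\le\sigma_{\max}<\beta<1$, $0<\gamma_C<1<\bar\gamma_C$, and $\gamma_P,\gamma_D>0$. Iteration $k$ chooses any $\sigma\in[\sigma_{\min},\sigma_{\max}]$, solves (1.1), and sets

$$\Delta z=\sigma\mu X^{-1}e-z-X^{-1}Z\Delta x,\qquad\Delta r=\Delta y-r,\qquad\Delta s=\Delta x-s.$$

It then takes the largest step $\alpha_k\in(0,1]$ for which the new point satisfies

$$\gamma_C\mu\le[x]_i[z]_i\le\bar\gamma_C\mu\quad(i=1,\dots,n),\tag{2.1a}$$

$$\gamma_P\|Ax+\delta r-b\|\le n\mu,\qquad\gamma_D\|c+Qx+\rho s-A^Ty-z\|\le n\mu,\tag{2.1b}$$

$$\mu\le(1-\alpha_k(1-\beta))\mu_k.\tag{2.1c}$$

We start from $x_0=z_0=e$ and $y_0=0$, with $r_0$ and $s_0$ chosen so that the norms in (2.1b) vanish. Put $u_0=(x_0-s_0,\ y_0-r_0)$ and $E=n\mu_0/(1-\beta)$.

**The exact method (E)** solves each regularized subproblem of [11, Sect. 2] completely, and is the proximal method of multipliers [21]. It starts from the center $u_0=0$, finds $(w_k,z_k)$ with

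$$g(w_k,z_k)+\alpha_k^{-1}\begin{bmatrix}\rho I&0\\0&\delta I\end{bmatrix}(w_k-u_k)=0,\qquad(x_k,z_k)\ge0,\qquad x_k^Tz_k=0,\tag{2.2}$$

and sets $u_{k+1}=w_k$. We take $\alpha_k=(k+1)^\varpi$ for a fixed $\varpi\ge0$, so that $\varpi=0$ gives constant regularization. For this method put $E=0$.

For either method, define

$$R=\|w^\circ\|_{\rho,\delta}+\|u_0\|_{\rho,\delta}+\sqrt{2E}.$$

For (E) this is just the norm of the least-norm solution.

**Theorem 2.1** *Fix $\rho,\delta>0$ and one of the methods (I) and (E), together with its constants.*

1. *On every solvable QP, all iterates satisfy $\|w_k-w^\circ\|_{\rho,\delta}\le R$.*
2. *For each $\epsilon\in(0,1)$ there is a family of solvable LPs, with $c=0$ and all entries of $A$ and $b$ in $\{0,\pm1,\pm2\}$, on which the method converges to a solution $(x_\infty,y_\infty)$. If a polynomial-time algorithm returns, for every member of the family, a vector $\hat x$ with*
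$$\sqrt\rho\,\|\hat x-x_\infty\|\le(1-\epsilon)R,$$
*then* P = NP.

For (I), part 2 holds however the centering parameters are chosen.

## 3 Related approaches

### 3.1 Exact regularization and selection

The theorem of Mangasarian and Meyer [16] is extended to convex programs by Friedlander and Tseng [12]. In both, the regularization has a fixed center, and the selected point solves an explicit convex problem. Bonnans and Gonzaga [3] show that many unregularized interior methods converge to the analytic center of the optimal face. Unless P = NP, Theorem 2.1 excludes any description of the limit of (I) or (E) by an auxiliary problem that can be formed and solved in polynomial time.

Dauber et al. [6] show that the output of gradient methods on convex problems need not be explained by a regularizer from certain classes. Those results concern the form of a selection rule. Ours concerns its cost, and allows the rule to depend arbitrarily on the data.

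### 3.2 Proximal-point and interior methods

Convergence of (E) is due to Rockafellar [21]. Pougkakiotis and Gondzio [18] and Cipolla and Gondzio [5] analyze other combinations of proximal and interior methods, with an emphasis on convergence and rates.

The preliminaries in Sect. 5.1 use familiar tools. A change of variables like that of Attouch and Svaiter [2] turns regularized Newton steps into relaxed proximal steps, whose convergence analysis is standard [8]. Our comparisons of discrete and continuous trajectories follow the a posteriori estimates of Nochetto et al. [17].

### 3.3 Predicting the output of an algorithm

The closest result is that of Fearnley and Savani [9], who prove that it is PSPACE-complete to determine the optimal basis found by Dantzig's simplex rule. Disser and Mosis [7] transfer this to Wolfe's method. These theorems concern exact identification of the output. Theorem 2.1 determines the accuracy at which prediction becomes hard, and shows that it is the accuracy of the trivial estimate. We are not aware of an earlier threshold of this kind for a proximal or interior method.

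From complexity theory we borrow the hardness of label cover [1,10,19], decoding by squared Fourier coefficients as in Håstad [13], and a self-reduction in the manner of Selman [22].

## 4 A family of linear programs

Fix $\epsilon$, which we may assume rational, and set

$$M=\lfloor2/\epsilon\rfloor+1,\qquad a_0=\min\{\epsilon^2/324,\ 1/(100M)\},\qquad\gamma=a_0^2/8.$$

Each LP is built from $M$ Boolean formulas $\Phi_1,\dots,\Phi_M$ in conjunctive normal form.

### 4.1 Polyhedral test functions

We use the following consequence of the PCP and parallel repetition theorems.

**Theorem 4.1** ([1,19]; see [10, Sect. 2]) *For each $\gamma>0$ there are an integer $d_0$, finite sets $\Sigma$ and $\Sigma'$, and a polynomial-time reduction with the following properties. It maps a formula to a simple bipartite graph on $\mathcal U\cup\mathcal V$, in which every vertex of $\mathcal V$ has degree $d_0$, with a map $\psi_{\xi\upsilon}:\Sigma\to\Sigma'$ on each edge $\xi\upsilon$. If the formula is satisfiable, some labels $\ell_\xi\in\Sigma$ and $\ell_\upsilon\in\Sigma'$ satisfy $\psi_{\xi\upsilon}(\ell_\xi)=\ell_\upsilon$ on every edge. Otherwise no labels do so on more than a fraction $\gamma^2$ of the edges.*

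Apply the reduction to each $\Phi_i$. Because $M$ is constant, we may take disjoint copies of the graphs so that all have the same set $\mathcal V$.

Let $n_0>|\Sigma'|$ be a power of two. Assign to the labels $\ell'\in\Sigma'$ distinct rows $\chi(\ell')\ne e$ of the Sylvester–Hadamard matrix of order $n_0$. These sign vectors are orthogonal to one another and to $e$. Put $N=n_0|\mathcal V|$, and split $p\in\mathbb R^N$ into blocks $p_\upsilon\in\mathbb R^{n_0}$.

For a vertex $\xi\in\mathcal U$ of the $i$th graph and $\ell\in\Sigma$, let $\chi_{i\xi\ell}\in\{0,\pm1\}^N$ have block $\chi(\psi_{\xi\upsilon}(\ell))$ at each neighbor $\upsilon$ of $\xi$, and zeros elsewhere. Adjoin a label $0$ with $\chi_{i\xi0}=0$, and define

$$f_i(p)=\frac1\Gamma\sum_\xi\max_\ell\chi_{i\xi\ell}^Tp,\qquad\Gamma=d_0\sqrt N.$$

**Lemma 4.2** *Each $f_i$ is convex, nonnegative, positively homogeneous and 1-Lipschitz. If $\Phi_i$ is satisfiable, there is $\chi_*\in\{\pm1\}^N$ with $f_i(p)\ge\chi_*^Tp/\sqrt N$ for all $p$. Otherwise $f_i(p)\le\gamma\sqrt N\|p\|_\infty$ for all $p$.*

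*Proof* Each coordinate of $p$ occurs in $d_0$ terms of the sum. The entries of every subgradient are therefore at most $1/\sqrt N$ in magnitude, which gives the Lipschitz bound. The other three properties are immediate. In the satisfiable case, use the satisfying label in each maximum, and let $\chi_*$ have blocks $\chi(\ell_\upsilon)$.

In the unsatisfiable case, let $\|p\|_\infty\le1$ and $\hat p_\upsilon(\ell')=\chi(\ell')^Tp_\upsilon/n_0$. By Bessel's inequality, $\sum_{\ell'}\hat p_\upsilon(\ell')^2\le1$. Give $\xi$ a label $\ell_\xi\in\Sigma$ that maximizes $\chi_{i\xi\ell}^Tp$. Give $\upsilon$ a random label that equals $\ell'$ with probability at least $\hat p_\upsilon(\ell')^2$. By Theorem 4.1, the average of $\hat p_\upsilon(\psi_{\xi\upsilon}(\ell_\xi))^2$ over the $d_0|\mathcal V|$ edges is at most $\gamma^2$. The Cauchy–Schwarz inequality gives

$$f_i(p)\le\frac{n_0}\Gamma\sum_{\xi\upsilon}\bigl|\hat p_\upsilon(\psi_{\xi\upsilon}(\ell_\xi))\bigr|\le\frac{n_0d_0|\mathcal V|\gamma}\Gamma=\gamma\sqrt N.\qquad\square$$

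### 4.2 A system of oscillators

Choose $a\in(a_0/2,a_0]$ so that $a\Gamma$ is a power of two, and note that $2\gamma\le a^2$. Let $\omega$ be the largest power of two not exceeding $a/(4\sqrt N)$, and set

$$\omega_j=\omega^j,\qquad\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N),\qquad\Theta=4\pi/\omega_N.$$

Choose $\kappa\le a/(6M\Theta\sqrt N)$, within a factor four of this bound, so that $\kappa/\Gamma$ is a power of two.

Let $v=(p,q,\lambda,\nu)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^M\times\mathbb R^M$ evolve from $v(0)=(-e/\sqrt N,\,0,\,ae,\,0)$ according to

$$\begin{aligned}p'&\in\Omega q-\kappa\textstyle\sum_i\nu_i\,\partial f_i(p),&q'&=-\Omega p,\\\lambda'&=\kappa a\nu,&\nu_i'&=\kappa\,(f_i(p)-a\lambda_i+\zeta_i),\end{aligned}\tag{4.1}$$

where $(\nu,\zeta)\ge0$ and $\nu^T\zeta=0$. This is the descent–ascent flow of

$$-q^T\Omega p+\kappa\sum_i\nu_i(f_i(p)-a\lambda_i),\qquad\nu\ge0,$$

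which is convex in $(p,\lambda)$ and concave in $(q,\nu)$. The associated operator is maximal monotone [20]. Hence (4.1) has a unique Lipschitz solution on $[0,\infty)$, and the distance between any two solutions is nonincreasing [4, Theorem 3.1].

### 4.3 The linear program

The small coefficients in (4.1) will be generated by chains of halvings. Let $d$ be an integer, to be chosen in Sect. 5.3. Let $B$ be the $3d\times(3d+1)$ matrix

$$B=[\,I\ \ 0\,]-2\,[\,0\ \ I\,],$$

with columns indexed by $0,\dots,3d$. Its null space is spanned by the unit vector $h$ with entries $h_l=2^{-l}h_0$, where $\frac12\le h_0\le1$. Also $\|B^TF\|\ge\|F\|$ for all $F$. It follows that

$$\text{for each }Y\text{ there is a unique }F\text{ with }B^TF+Y=(h^TY)h,\text{ and }\|F\|\le\|Y\|.\tag{4.2}$$

Put $\eta=h_{2d}\le4^{-d}$. For a power of two $t\in[2^{-d},2^d]$, let $e[t]$ be the coordinate vector with $h^Te[t]=\eta t$. We take $d$ large enough that this interval contains $a\Gamma$, $\kappa/\Gamma$ and all the $\omega_j$.

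For $j\le N$ and $i\le M$, the variables are vectors $P_j,\Lambda_i\in\mathbb R^{3d+1}$ and $F_j,G_i\in\mathbb R^{3d}$, and scalars $H_{i\xi}$, $S_i$ and $S_{i\xi\ell}$. There is also one *idle* variable, meaning one that occurs in neither the objective nor the equality constraints. The objective is zero. With the abbreviation $\tilde p_j=e[1]^TP_j$, the constraints are

$$BP_j=0,\qquad B\Lambda_i=0,\tag{4.3a}$$

$$B^TF_j+\tilde p_j\,e[\omega_j]=0,\tag{4.3b}$$

$$B^TG_i+\Bigl(e[a\Gamma]^T\Lambda_i-\sum_\xi H_{i\xi}-S_i\Bigr)e[\kappa/\Gamma]=0,\tag{4.3c}$$

$$H_{i\xi}-\chi_{i\xi\ell}^T\tilde p-S_{i\xi\ell}=0.\tag{4.3d}$$

The bounds are $F_j\ge-e$, $G_i\ge-e$ and $P_j\ge-o$, where $o_l=\max\{2^{d-l},1\}$. All other variables are nonnegative.

To obtain the form (P), let $x$ be the vector of variables minus their lower bounds. The entries of $A$ lie in $\{0,\pm1,\pm2\}$. So do those of $b$, whose nonzero blocks are $Bo$, $B^Te+e[\omega_j]$ and $B^Te$.

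At a feasible point, (4.3a) makes $P_j$ a multiple of $h$. Multiplying (4.3b) and (4.3c) by $h^T$ then shows that $P_j$, $F_j$ and $G_i$ all vanish. Thus $x^\circ$ is the point at which all variables in (4.3) are zero, and $y^\circ=0$. Put

$$D=\frac{2^d\sqrt N}{(1+a)h_0}.$$

Let $x^{(i)}$ be the feasible point with $\Lambda_i=Dh$, $S_i=D\eta a\Gamma$, and all other variables in (4.3) zero. Each $(x^{(i)},0)$ is a solution. We will show that if $\Phi_i$ is the only satisfiable formula, both methods converge to a point near $x^{(i)}$.

## 5 Convergence analysis

Replacing $(x,y,z)$ by $(\sqrt\rho\,x,\sqrt\delta\,y,z/\sqrt\rho)$, and rescaling the data accordingly, reduces (1.1) and (2.2) to the case $\rho=\delta=1$. It preserves the products $[x]_i[z]_i$ and makes $\|\cdot\|_{\rho,\delta}$ Euclidean. We use these units in Sect. 5.1.

### 5.1 Preliminaries

Write $g_k=g(w_k,z_k)$ and $t_k=\sum_{j<k}\alpha_j$. For (I), set $u_k=w_k+g_k$, which agrees with the earlier definition of $u_0$. By (1.1), a full step changes $g$ by $-g_k-\Delta w$. Both methods therefore satisfy

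$$u_{k+1}=u_k-\alpha_kg_k.$$

Let $u(t)$ interpolate the values $u(t_k)=u_k$ linearly. On $(t_k,t_{k+1})$ we have

$$u'=-g_k,\qquad u=w_k+\theta g_k,\qquad0\le\theta(t)\le C_0(1+t)^{\varpi/(\varpi+1)}.\tag{5.1}$$

For (I), $\theta=1-(t-t_k)$ and we put $\varpi=0$. For (E), $\theta=t_{k+1}-t$, and the bound follows from $t_k\ge k^{\varpi+1}/(\varpi+1)$. The constant $C_0$ depends only on $\varpi$.

Summing (2.1c), and noting that $\mu_k=0$ for (E), gives

$$n\mu_k+\sum_{j<k}\alpha_jn\mu_j\le E.\tag{5.2}$$

The first lemma says that $u$ follows any slow, nearly complementary curve that nearly solves $w'=-g$, whatever the steplengths are.

**Lemma 5.1** *Let $T_*<\sum_k\alpha_k$. Let $(\bar w,\bar z)$ be Lipschitz on $[0,T_*]$, with $(\bar x,\bar z)\ge0$, and put $\bar g=g(\bar w,\bar z)$. Then*

$$\|u(T_*)-\bar w(T_*)\|\le\int_0^{T_*}\|\bar w'+\bar g\|+\Bigl(\|u_0-\bar w(0)\|^2+2E+\int_0^{T_*}\bigl(2\bar x^T\bar z+\tfrac12\theta\|\bar g\|^2\bigr)\Bigr)^{1/2}.$$

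*Proof* Because $Q$ is positive semidefinite,

$$(g_k-\bar g)^T(w_k-\bar w)\ge-(x_k-\bar x)^T(z_k-\bar z)\ge-n\mu_k-\bar x^T\bar z.\tag{5.3}$$

Together with (5.1), this gives

$$\tfrac12\tfrac{d}{dt}\|u-\bar w\|^2\le n\mu_k+\bar x^T\bar z-\theta\,g_k^T(g_k-\bar g)+\|\bar w'+\bar g\|\,\|u-\bar w\|.\tag{5.4}$$

Use $-g_k^T(g_k-\bar g)\le\frac14\|\bar g\|^2$ and (5.2), and integrate. The result follows from Gronwall's lemma in the following form: for nonnegative functions, $\varphi(t)^2\le K+2\int_0^t\psi\varphi$ implies $\varphi(t)\le\sqrt K+\int_0^t\psi$. $\square$

When $\bar w$ is a fixed solution $w^*$, inequality (5.4) reads

$$\tfrac12\tfrac d{dt}\|u-w^*\|^2\le n\mu_k-\theta\|g_k\|^2.\tag{5.5}$$

**Lemma 5.2** *All iterates satisfy $\|w_k-w^\circ\|\le R$. If the problem has an idle variable, then $\sum_k\alpha_k=\infty$, and $w_k$ and $u(t)$ converge to the same solution $w_\infty$.*

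*Proof* For (E), the bound follows from (5.5) and $w_k=u_{k+1}$. For (I), inequality (5.3) gives $\|w_k-w^\circ\|^2\le\|u_k-w^\circ\|^2+2n\mu_k$. By (5.5) and (5.2), the right-hand side is at most $\|u_0-w^\circ\|^2+2E\le R^2$.

Divergence of $\sum_k\alpha_k$ needs proof only for (I). In the idle coordinate, the Newton equations give

$$\Delta x=\frac{\sigma\mu}{x+z}>0,\qquad z+\alpha\Delta z=(1-\alpha)z+\alpha\Delta x.$$

The idle product thus remains positive, and is multiplied by at least $1-\alpha_k$ in step $k$. By (2.1a), all products remain positive. No pair becomes negative, because $\Delta x/x+\Delta z/z>-1$ in every coordinate. So the iterates remain interior.

The sequences $w_k$ and $u_k$ are bounded, hence so are $g_k$ and $z_k$, and by (2.1b) so are $r_k$ and $s_k$. Theorem 5.4 of [11] states that boundedness of $(r_k,s_k,z_k)$ implies $\mu_k\to0$. If $\sum_k\alpha_k$ were finite, the idle product would be bounded away from zero, contradicting (2.1a).

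For both methods, the integral of $\theta$ over step $k$ is at least $\alpha_k/2$. Thus (5.5) and (5.2) give $\sum_k\alpha_k(\|g_k\|^2+\mu_k)<\infty$. Along a subsequence, therefore, $g_k\to0$, $\mu_k\to0$, and $w_k$ converges to a point $w_\infty$. This point is a solution and a cluster point of $u$. Applying (5.5) with $w^*=w_\infty$ shows that $u(t)\to w_\infty$.

This completes the proof for (E). For (I), inequality (5.3) gives $\|g_k\|^2\le g_k^T(u_k-w_\infty)+n\mu_k\to0$, so $w_k\to w_\infty$ as well. $\square$

This establishes part 1 of Theorem 2.1.

### 5.2 Transfer of energy

We now show that (4.1) moves nearly all of its energy into the coordinate $\lambda_i$ of the satisfiable formula.

**Theorem 5.3** *The solution of (4.1) satisfies $\|v\|\le\sqrt2$ and $\|p\|_\infty\le(1+a)/\sqrt N$. Almost everywhere, $\|v'\|\le1$ and $\|\zeta\|_\infty\le\sqrt2$. If $\Phi_{i_*}$ is the only satisfiable formula, there is a time $T\le4M(\Theta+1)/(\kappa^2a^4)$ with*

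$$\|v(T)-(0,0,e_{i_*},0)\|\le5\sqrt a.$$

*Proof* *Conservation.* By homogeneity, each subgradient of $f_i$ at $p$ has inner product $f_i(p)$ with $p$. Hence (4.1) gives $v^Tv'=0$, and

$$\|v(t)\|^2=1+Ma^2\le2.\tag{5.6}$$

Each $\lambda_i$ is nondecreasing, so $f_i(p)$ and $a\lambda_i$ both lie in $[0,\sqrt2]$. Where $\nu_i>0$ we have $\zeta_i=0$, and almost everywhere else $\nu_i'=0$. It follows that $|\nu_i'|\le\sqrt2\kappa$ and $\zeta_i\le\sqrt2$.

The terms of (4.1) that contain $\kappa$ therefore have total norm at most $3\kappa M$, and $\|v'\|\le\sqrt2\omega+3\kappa M\le1$. Without those terms, each pair $\phi_j=(p_j,q_j)$ rotates with angular velocity $\omega_j$, while $\lambda$ and $\nu$ stay fixed. Let $O_\tau$ be the orthogonal map that describes this free motion over time $\tau$. Variation of constants gives

$$\|v(t+\tau)-O_\tau v(t)\|\le3\kappa M\Theta\le\frac a{2\sqrt N}\qquad(0\le\tau\le\Theta).\tag{5.7}$$

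*No oscillator gains much amplitude.* Take $\tau=\pi/\omega_j$. The map $O_\tau$ negates $\phi_j$. It fixes every faster pair, because the frequency ratios are even integers. It rotates every slower pair by at most $\pi\omega$. Since $v(\cdot+\tau)$ and $v$ both solve (4.1), their distance is nonincreasing. With (5.7), this yields

$$2\|\phi_j(t)\|-\frac a{2\sqrt N}\le\|v(t+\tau)-v(t)\|\le\|v(\tau)-v(0)\|\le\frac2{\sqrt N}+\pi\omega+\frac a{2\sqrt N}.$$

By the choice of $\omega$,

$$\|\phi_j(t)\|\le(1+a)/\sqrt N\qquad\text{for all }j\text{ and }t.\tag{5.8}$$

*Unsatisfiable formulas receive nothing.* If $\Phi_i$ is unsatisfiable, Lemma 4.2 and (5.8) give $f_i(p)\le2\gamma\le a^2\le a\lambda_i$. Then $(\nu_i^2)'\le0$, so $\nu_i\equiv0$ and $\lambda_i\equiv a$.

*There is a quiet interval.* Let $\bar\nu=\sum_i\nu_i$. From $\lambda'=\kappa a\nu$ and (5.6),

$$\int_0^\infty\bar\nu\le\frac{2M}{\kappa a}.$$

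If $\bar\nu(t)\ge a$, then $\bar\nu\ge a/2$ on $[t,t+a]$. If $f_i(p(t))\ge4a$, then $f_i(p)\ge3a$ on $[t,t+a]$, and so $\nu_i'\ge\kappa a$ there. In either case $\int_t^{t+a}\bar\nu\ge\kappa a^3/2$.

Divide $[0,\infty)$ into intervals of length $\Theta+1$. On one of the first $\lfloor4M/(\kappa^2a^4)\rfloor+1$ of them, the integral of $\bar\nu$ is less than $\kappa a^3/2$. Its left endpoint $T$ obeys the stated bound, and

$$\bar\nu(T)<a,\qquad f_{i_*}(p)<4a\quad\text{on }[T,T+\Theta].$$

*The oscillators have little energy at time $T$.* Let $\chi_*$ be the sign vector of Lemma 4.2. For $j=N,\dots,1$ in turn, choose $\tau_j\in[0,2\pi/\omega_j)$ so that free rotation for time $\tau_N+\dots+\tau_j$ takes $\phi_j(T)$ to $([\chi_*]_j\|\phi_j(T)\|,\,0)$. The total time $\tau=\sum_j\tau_j$ is at most $\Theta$. The remaining time $\tau_{j-1}+\dots+\tau_1$ turns the $j$th pair by at most $4\pi\omega\le\pi/3$. Hence, by (5.7),

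$$4a>\frac{\chi_*^Tp(T+\tau)}{\sqrt N}\ge\frac1{2\sqrt N}\sum_j\|\phi_j(T)\|-\frac a2.$$

Thus $\sum_j\|\phi_j(T)\|\le9a\sqrt N$, and (5.8) gives

$$\|(p,q,\nu)(T)\|^2\le9a(1+a)+a^2\le10a.$$

Now (5.6) implies $|\lambda_{i_*}(T)-1|\le10a$. The distance in the statement is at most $\sqrt{10a}+10a+a\sqrt M$, which is at most $5\sqrt a$ because $a\le1/(100M)$. $\square$

### 5.3 The limit of the iterates

**Theorem 5.4** *One can choose $d$, polynomial in the size of the formulas, so that $R\le(1+2a)\sqrt\rho\,D$ on the LP of Sect. 4.3 and, if $\Phi_{i_*}$ is the only satisfiable formula,*

$$\|x_\infty-x^{(i_*)}\|\le7\sqrt a\,D.$$

*Proof* Below, $C$ denotes quantities that are independent of $d$ and whose logarithms are polynomially bounded in the size of the formulas. Since $\Theta=2^{O(N\log N)}$, the time $T$ of Theorem 5.3 is at most $C$. Call a quantity *negligible* if it is at most $CD2^{-c_0d}$, where $c_0>0$ depends only on $\varpi$. Because $n+m\le Cd$ and $D\ge2^{d-1}$, the quantities $\sqrt n$, $\|u_0\|$ and $\sqrt E$ are negligible. Suppose first that $\rho=\delta=1$.

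*Embedding the oscillators.* Let $J$ map $(p,q,\lambda,\nu)$ to the primal–dual vector that has $P_j=p_jh$ and $\Lambda_i=\lambda_ih$, multipliers $q_jh$ and $\nu_ih$ for (4.3b) and (4.3c), and zeros elsewhere. This map is a linear isometry.

By (4.1), there are measurable weights $\nu_{i\xi\ell}(t)\ge0$, supported on the maximizing labels, with

$$\sum_\ell\nu_{i\xi\ell}=\nu_i,\qquad p'=\Omega q-\frac\kappa\Gamma\sum_{i,\xi,\ell}\nu_{i\xi\ell}\chi_{i\xi\ell}.$$

Fill in the remaining entries of $Jv(t)$ as follows. Set

$$H_{i\xi}=\eta\max_\ell\chi_{i\xi\ell}^Tp,\qquad S_{i\xi\ell}=H_{i\xi}-\eta\chi_{i\xi\ell}^Tp,\qquad S_i=\eta\Gamma\zeta_i.$$

Give (4.3d) the multiplier $\eta\kappa\nu_{i\xi\ell}/\Gamma$. Let the entries of $z$ for $S_{i\xi\ell}$ and $S_i$ be $\eta\kappa\nu_{i\xi\ell}/\Gamma$ and $\eta\kappa\nu_i/\Gamma$, and let its other entries be zero.

Since $\tilde p=\eta p$, constraints (4.3a) and (4.3d) hold. The parenthesis in (4.3c) equals $-\eta\Gamma\nu_i'/\kappa$. Choose $F_j$ and $G_i$ by (4.2). The left-hand sides of (4.3b) and (4.3c) then become

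$$\eta^2\omega_jp_jh=-\eta^2q_j'h\qquad\text{and}\qquad-\eta^2\nu_i'h.$$

The entries of $A^Ty+z$ vanish for the variables $F$, $G$, $H$ and $S$, and for the idle variable. Before the multipliers of (4.3a) are included, its blocks for $P_j$ and $\Lambda_i$ are $\eta p_j'\,e[1]$ and $(\eta\kappa\nu_i/\Gamma)\,e[a\Gamma]$. Choose those multipliers by (4.2), so that these blocks become $\eta^2p_j'h$ and $\eta^2\lambda_i'h$.

Multiply all these values by $D$ and pass to standard form. We obtain measurable functions $w(t)$ and $z(t)$ with

$$w=w^\circ+D(Jv+\varrho),\qquad\|\varrho\|\le C\eta,\qquad g(w,z)=-D\eta^2Jv',\qquad x^Tz=0.\tag{5.9}$$

Moreover $(x,z)\ge0$. For $P_j$ this follows from (5.8), which gives $D|p_j|h_l\le2^{d-l}\le o_l$. For $F_j$ and $G_i$ it holds once $CD\eta\le1$, and $D\eta\le C2^{-d}$. The other entries are nonnegative by construction.

*Smoothing.* Let $(\bar w(t),\bar z(t))$ be the average of $(w,z)$ over $[\eta^2t,\ \eta^2t+\sqrt\eta]$, and let $\bar\varrho(t)$ be the same average of $\varrho$. Because $g$ is affine, (5.9) gives $\bar w'+\bar g=D\bar\varrho'$. Hence

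$$\|\bar w'+\bar g\|\le CD\eta^{5/2},\qquad\|\bar g\|\le D\eta^2,\qquad\bar x^T\bar z\le CD^2\eta^{5/2}.$$

To see the last bound, note that only the pairs belonging to $S_i$ and $S_{i\xi\ell}$ contribute. Both members of such a pair are at most $CD\eta$, and their product vanishes at equal times. One member is also $CD\eta$-Lipschitz: the dual one for $S_i$, and the primal one for $S_{i\xi\ell}$.

Put $T_*=T/\eta^2$. Using (5.1) for the last integral, we find

$$\int_0^{T_*}\|\bar w'+\bar g\|\le CD\sqrt\eta,\qquad\int_0^{T_*}\bar x^T\bar z\le CD^2\sqrt\eta,\qquad\int_0^{T_*}\theta\|\bar g\|^2\le CD^2\eta^{2/(\varpi+1)}.$$

*The endpoints.* By the definitions of $o$ and $D$, the point $w^\circ$ lies within $\sqrt n$ of $(1+a)DJ(e/\sqrt N,0,0,0)$. Also, $\bar w(t)$ lies within $CD\sqrt\eta$ of $w^\circ+DJv(\eta^2t)$. Let $w^*=(x^{(i_*)},0)$. Up to negligible terms, we therefore have

$$R\le(1+a)D,\qquad\|\bar w(0)\|\le a\sqrt{1+M}\,D\le\sqrt a\,D,\qquad\|\bar w(T_*)-w^*\|\le5\sqrt a\,D,$$

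where the last bound comes from Theorem 5.3.

Lemma 5.2 allows us to apply Lemma 5.1, which gives $\|u(T_*)-w^*\|\le6\sqrt a\,D$ up to a negligible term. By (5.5),

$$\|w_\infty-w^*\|\le\|u(T_*)-w^*\|+\sqrt{2E}.$$

A polynomially bounded $d$ meets the earlier requirements on $d$ and makes the sum of the negligible terms at most $aD$. This proves both claims.

*General parameters.* Put $\tau_0=\sqrt{\rho\delta}$. The rescaled problem has data $(A/\tau_0,\ \sqrt\rho\,b/\tau_0,\ 0)$. For it, the curve $\bigl(\sqrt\rho\,\bar w(t/\tau_0),\ \sqrt\rho\,\bar z(t/\tau_0)/\tau_0\bigr)$ has residual $\sqrt\rho\,\bar g(t/\tau_0)/\tau_0$. The same argument applies on $[0,\tau_0T_*]$, with distances multiplied by $\sqrt\rho$ and different values of $C$. $\square$

### 5.4 Proof of Theorem 2.1

Only part 2 remains. The family consists of the LPs built from all $M$-tuples of formulas. The method converges on each of them by Lemma 5.2.

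Suppose that the prediction algorithm exists. Given $M$ formulas, build the LP and compute $\hat x$. Let $\hat\Lambda_i$ be the block of $\hat x$ belonging to $\Lambda_i$, and put $\hat\lambda_i=h^T\hat\Lambda_i/D$. Discard a formula for which $|\hat\lambda_i|$ is smallest. This comparison needs only rational arithmetic.

We claim that if one of the formulas is satisfiable, a satisfiable one remains. This is clear when two or more are satisfiable. If $\Phi_i$ is the only one, Theorem 5.4 and $a\le\epsilon^2/324$ give

$$\|\hat\lambda-e_i\|\le(1-\epsilon)(1+2a)+7\sqrt a\le1-\epsilon/2.$$

Had $\Phi_i$ been discarded, we would have

$$\|\hat\lambda-e_i\|^2\ge(1-\hat\lambda_i)^2+(M-1)\hat\lambda_i^2\ge1-1/M>1-\epsilon/2,$$

a contradiction.

To decide satisfiability of a formula $\Phi$, maintain a list of fewer than $M$ formulas, beginning with $\Phi$ alone. Substitute both values of the next Boolean variable into every member. Then apply the discarding step to $M$ members at a time, until fewer than $M$ remain. The list always contains a satisfiable formula if and only if $\Phi$ is satisfiable. Once all variables are fixed, its members can be evaluated directly. There are at most $M$ predictions per variable, so P = NP. $\square$

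## 6 Two tractable variations

In this section the subproblems are solved exactly and the regularization parameters are rational. We use two known facts. Convex QPs can be solved exactly in polynomial time [15]. Also, the distance to the solution set of a consistent linear system is at most a constant times the constraint violation [14]; for rational systems, the logarithm of this constant is polynomial in the input size.

### 6.1 First variation: one-sided regularization

The primal proximal method repeatedly solves (P) with $\frac12\rho\|x-x_k\|^2$ added to the objective. The method of multipliers repeatedly solves (D) with $\frac12\delta\|y-y_k\|^2$ subtracted. After the objective is scaled, both take the form

$$u_{k+1}=\operatorname{prox}_f(u_k):=\arg\min_u\ f(u)+\tfrac12\|u-u_k\|^2,\qquad u_0=0.\tag{6.1}$$

Here $u$ is the regularized variable, and $f(u)$ is the minimum of a convex quadratic, over a polyhedron, with respect to any remaining variables. Let $u^\circ$ be the least-norm minimizer of $f$, and $R=\|u^\circ\|$.

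**Theorem 6.1** *For every solvable convex QP and every $\epsilon\in(0,1)$, a point within $\epsilon R$ of the limit of (6.1) can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof* We may assume $R>0$. For $k\ge1$ let $F_k=f(u_k)-f(u^\circ)$. From $u_k-u_{k+1}\in\partial f(u_{k+1})$ we obtain

$$\|u_{k+1}-u_k\|^2\le F_k-F_{k+1},\qquad2F_k\le\|u_{k-1}-u^\circ\|^2-\|u_k-u^\circ\|^2.$$

Hence $\sum_{k\ge1}F_k\le R^2/2$ and $F_k\le R^2/(2k)$.

Let $K=\lceil9/\epsilon^2\rceil$. Define a coarse sequence by $\tau_0=0$, $\tilde u_0=0$, and

$$l_j=\max\{1,\lfloor\tau_j/K\rfloor\},\qquad\tau_{j+1}=\tau_j+l_j,\qquad\tilde u_{j+1}=\operatorname{prox}_{l_jf}(\tilde u_j).$$

Let $u(t)$ and $\tilde u(t)$ be the linear interpolants at the times $k$ and $\tau_j$. They agree on $[0,K]$. For $t>K$,

$$-u'\in\partial f(u+\theta u'),\qquad-\tilde u'\in\partial f(\tilde u+\tilde\theta\tilde u'),$$

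with $0\le\theta\le1$ and $0\le\tilde\theta\le t/K$. Monotonicity of $\partial f$ gives

$$\tfrac12\tfrac d{dt}\|u-\tilde u\|^2\le-(u'-\tilde u')^T(\theta u'-\tilde\theta\tilde u')\le\tfrac14\|\tilde u'\|^2+\frac t{4K}\|u'\|^2.$$

Each coarse step decreases $f$ by at least the integral of $\|\tilde u'\|^2$ over that step. Thus

$$\int_K^\infty\|\tilde u'\|^2\le F_K\le\frac{R^2}{2K},\qquad\int_K^\infty t\|u'\|^2\le\sum_{k\ge1}2k(F_k-F_{k+1})\le R^2.$$

It follows that $\|u(t)-\tilde u(t)\|\le R/\sqrt K\le\epsilon R/3$ for all $t$.

It remains to bound the horizon. Let $\varphi$ be the underlying quadratic, and let $v^*$ be a minimizer of polynomial size. The optimal points are the feasible points $v$ with

$$\nabla^2\varphi\,(v-v^*)=0,\qquad\nabla\varphi(v^*)^T(v-v^*)\le0.$$

A feasible point with objective gap $F$ violates these conditions by at most $(2\|\nabla^2\varphi\|F)^{1/2}$ and $F$, respectively. The distance from $u_k$ to the minimizers of $f$ is therefore at most $C(F_k+\sqrt{F_k})$, with $\log C$ polynomial.

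Distances to minimizers do not increase, so all later iterates, and hence the limit, lie within twice this distance of $u_k$. This bound is at most $\epsilon R/3$ once $k\ge C'/\epsilon^2$, with $\log C'$ polynomial.

Since $l_j\ge\tau_j/(2K)$, the coarse sequence reaches such a time in $O(K\log(C'/\epsilon^2))$ steps, each of which is a convex QP. Proximal maps are nonexpansive, so each result may be rounded to polynomially many bits with a total error of at most $\epsilon R/3$. $\square$

### 6.2 Second variation: geometrically decreasing regularization

Theorem 2.1 permits the parameters of (E) to decrease like any fixed power of $k$. The following simple observation shows that geometric decrease is different.

**Proposition 6.2** *Let $Q=0$, and let $\alpha_k=\alpha^k$ in (2.2) for a fixed rational $\alpha>1$. The limit can be computed to within $\epsilon R$ in time polynomial in the input size and $\log(1/\epsilon)$.*

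*Proof* Use the units of Sect. 5.1. Inequality (5.5) still holds, so $\|w_k\|\le2R$ and $\|g_k\|\le2R\alpha^{-k}$. Since $c^Tx_k-b^Ty_k=g_k^Tw_k$, the point $w_k$ violates the optimality system

$$Ax=b,\qquad x\ge0,\qquad A^Ty\le c,\qquad c^Tx\le b^Ty$$

by at most $(1+2R)\|g_k\|$. As in the preceding proof, the limit lies within twice the distance from $w_k$ to the solution set. Polynomially many rounded iterations therefore suffice. $\square$

## 7 Looking ahead

For exactly solved subproblems with constant parameters, the picture is complete at the scale of $R$. One regularization permits every relative accuracy, and two permit no fixed relative accuracy below one unless P = NP. The positive results do not cover interior iterations, whose limits also depend on the steplengths. In particular, we do not know the threshold for Algorithm 5.2 of [11], in which the parameters decrease.

Our matrices have small entries but very large subdeterminants, which are what produce the slow rotations. It would be interesting to know whether the limit of the primal–dual method admits an approximation scheme when $A$ is totally unimodular.

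The analysis of the hard instances uses the algorithm only through Sect. 5.1. Any method that satisfies similar estimates inherits the same lower bound, and explicit primal–dual methods for linear programming are natural candidates.
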